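\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}

\newcommand{\qmax}{q_{\max}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\cbar}{\overline{c}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\kbar}{\overline{k}}
\newcommand{\one}{\mathbf{1}}

\title{Progressive Price Caps from a Single Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Zou (2025) show that a regulator who can tax a privately informed monopolist, but cannot subsidize it, should use a progressive price cap when the cost density is nonincreasing and log-concave, demand is strictly log-concave, and the fixed cost is small. This paper gives a short, elementary proof. It imposes the no-subsidy constraint on the lowest-cost type alone and checks the other types with one inequality on consumer surplus. The proof needs only a nonincreasing density, log-concave demand, and a fixed cost below an explicit bound that depends on demand alone. A separate argument shows that, for positive densities, their test for the optimality of laissez-faire is necessary but not sufficient, and that it becomes sufficient once two boundary conditions are added.
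\end{abstract}

\begin{description}
{\small
\item[Keywords:] monopoly regulation, no subsidy, progressive price cap, log-concavity
\item[JEL Classification Codes:] D82, L43, L51
}
\end{description}

\section{Introduction}

A regulator who is barred from paying a firm may still be allowed to tax it. \citet{WZ} add this one-sided restriction to the model of \citet{BM}. Their main result describes the optimal policy when the cost density is nonincreasing and log-concave, demand is strictly log-concave, and the fixed cost is small. Prices up to a benchmark are untaxed, and higher prices bear a unit tax that rises with the price. They call this policy a \emph{progressive price cap}.

The ban on subsidies is a separate constraint for every cost type, and Wei and Zou treat it by optimal control. They derive costate conditions, rule out jumps in four cases, invoke an existence theorem, study the points at which the constraint starts or stops binding, and optimize over the exclusion cutoff. Progressivity is then proved by a further argument. Can the policy be found and verified directly?

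This paper shows that it can (Proposition \ref{prop:main}). I keep the no-subsidy constraint of the lowest-cost type and discard the rest. The intermediate value theorem supplies one multiplier, and pointwise maximization then solves the relaxed problem, including the choice of whom to exclude. The discarded constraints are recovered from one observation: in the relaxed solution, \emph{a taxed firm's profit before fixed cost is at most the surplus of its customers}. With log-concave demand, this bound makes the unit tax increase with cost. Since the tax starts at zero, it is never negative. Thus feasibility and progressivity come from the same calculation.

The argument also proves somewhat more. The density must be nonincreasing but need not be log-concave, and demand need only be weakly log-concave. The fixed cost must lie below an explicit bound that is the same for all such densities and all welfare weights.

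Wei and Zou also propose a necessary and sufficient condition for laissez-faire to be optimal. That claim is false as stated: an example below satisfies the condition, yet a price cap does strictly better. Proposition \ref{prop:lf} gives a corrected version for positive densities. The proof of the main result does not use it.

\paragraph{Related Literature} The model, the main result, and the form of the solution, including the virtual cost \eqref{eq:phi}, are due to \citet{WZ}. Theirs is the only earlier proof I know, and I use none of their lemmas. Verifying a candidate policy by a Lagrangian bound follows \citet{AB13,AB22}, whose cumulative multipliers also underlie the sufficiency half of Proposition \ref{prop:lf}.

Closest in method is the literature on screening under a budget, where the constraint binds for the most efficient type and causes pooling; see \citet{LR}, \citet{GM}, and \citet{IWL}. The last of these also determines a single multiplier by the intermediate value theorem. With a fixed budget, one type's constraint implies all the others, because payments are monotone. Here each type's budget is its own sales revenue, so that implication fails in general and the other constraints must be checked. The check uses a standard property of log-concave demand, Lemma \ref{lem:lc} below \citep[see][]{BB,WF}. Wei and Zou use a property of the same kind for output as a function of cost, which is why they need a log-concave density. I apply it to demand itself, and this also absorbs the fixed cost.

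\section{Environment}

The model is that of \citet{WZ}. A firm privately observes its marginal cost $c\in[0,1]$, whose distribution $F$ is twice continuously differentiable with density $f$. Any positive output also entails a known fixed cost $k\ge0$. Inverse demand $P\colon[0,\qmax]\to[0,\vbar]$ is strictly decreasing and twice continuously differentiable. Write $R(q)=qP(q)$ for revenue and $V(q)=\int_0^qP(x)\,dx$ for consumer value.

\begin{asmp}\label{as}
$R$ is strictly concave, $P(0)=\vbar$, $P(\qmax)=0$, and $k<\max R$.
\end{asmp}

Assumption \ref{as} is maintained throughout. Let $D=P^{-1}$, extended by zero above $\vbar$. The regulator commits to a unit tax $\tau\colon\mathbb R_+\to\mathbb R_+$. A firm that posts the price $p$ sells $D(p+\tau(p))$ and keeps $p$ per unit. The tax on $p$ is \emph{prohibitive} if this quantity is zero. Every type must have an optimal price and earn nonnegative profit. Tax receipts go to consumers, and profit has welfare weight $\alpha\in[0,1]$. If type $c$ produces $q(c)$ and earns $\Pi(c)$, the regulator's payoff is
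\[
W(q,\Pi)=\int_0^1\bigl[U(q(c))-cq(c)-(1-\alpha)\Pi(c)\bigr]f(c)\,dc,
\]
where $U(q)=V(q)-k\one_{q>0}$. Similarly, let $N(q)=R(q)-k\one_{q>0}$.

\subsection{Preliminary analysis}

Call a pair $(q,\Pi)$ \emph{feasible} if, for all $c\in[0,1]$,
\begin{gather}
q\text{ is nonincreasing},\qquad \Pi(c)=\Pi(1)+\int_c^1q(x)\,dx,\qquad \Pi(1)\ge0,\tag{IC}\label{IC}\\
\Pi(c)\le N(q(c))-cq(c).\tag{NS}\label{NS}
\end{gather}
When $q(c)>0$, the associated firm price and unit tax are
\begin{equation}\label{eq:pt}
p(c)=c+\frac{\Pi(c)+k}{q(c)},\qquad t(c)=P(q(c))-p(c),
\end{equation}
and the no-subsidy constraint \eqref{NS} says that $t(c)\ge0$. The first lemma is the usual reduction to direct mechanisms.

\begin{lem}\label{lem:feas}
Every tax policy induces a feasible pair. Conversely, take a feasible pair, levy $t(c)$ on the price $p(c)$ whenever $\Pi(c)>0$, and tax all other prices prohibitively. This policy induces the pair for all types but at most one.
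\end{lem}

Proofs are collected in the Appendix. Two further functions will be used:
\[
S(y)=\int_y^\infty D(x)\,dx=\max_q\,[V(q)-yq],\qquad \mu(q)=-qP'(q)=P(q)-R'(q).
\]
The first is consumer surplus at the price $y\ge0$, and $D(y)$ is the only maximizer in its formula. The second is the monopoly markup. It is positive for $q>0$, since strict concavity gives $R'(q)<R(q)/q$. Let $q_0\in(0,\qmax)$ maximize $R$, and put $p_0=P(q_0)$.

Under laissez-faire ($\tau\equiv0$), profit is $\Pi_{LF}(c)=\max_q[N(q)-cq]$. Let $\cbar_{LF}>0$ be the supremum of the types with $\Pi_{LF}(c)>0$. Output $q_{LF}(c)$ solves $R'(q)=c$ on $[0,\cbar_{LF}]$ and is zero for higher types.

\section{Optimal Regulation}

I first treat laissez-faire and then turn to the main result. The two subsections are logically independent.

\subsection{When laissez-faire is optimal}

Proposition 1 of \citet{WZ} asserts that laissez-faire is optimal if and only if
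\begin{equation}
G(c):=[P(q_{LF}(c))-c]f(c)-(1-\alpha)F(c)\ \text{ is nondecreasing on }[0,\cbar_{LF}].\tag{LF}\label{LF}
\end{equation}

\paragraph{Example} Let $P(q)=3-q$, $k=0$, $\alpha=1$, and $f(c)=e^c/(e-1)$. Then $q_{LF}(c)=(3-c)/2$, and $G(c)=(3-c)f(c)/2$ is increasing, so \eqref{LF} holds. Now prohibit all prices above $1$. Every type is willing to sell $2$ units at the cap. This is more than $q_{LF}(c)$ and no more than the efficient output $3-c$, so welfare rises strictly.

\medskip
What is missing is a restriction on the last active type.

\begin{prop}\label{prop:lf}
Suppose $f>0$ on $[0,1]$. Laissez-faire is optimal if and only if \eqref{LF} holds and
\begin{equation}\label{eq:end}
\Pi_{LF}(1)=0\qquad\text{and}\qquad S\bigl(P(q_{LF}(\cbar_{LF}))\bigr)\ge k.
\end{equation}
\end{prop}

The first part of \eqref{eq:end} says that there is no rent common to all types. The second says that the last active type creates enough consumer surplus to be worth keeping. The example violates the first part. With $k=1$ instead, it satisfies \eqref{LF} and the first part but violates the second.

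\subsection{When a progressive price cap is optimal}

\begin{defn}[\citealp{WZ}]\label{def}
A tax $\tau$ is a \emph{progressive price cap} with benchmark $\hat p>0$ if it vanishes on $[0,\hat p]$, is positive and strictly increasing on $(\hat p,\infty)$, and is not prohibitive at some price above $\hat p$.
\end{defn}

For a number $\lambda\ge0$, define the virtual cost
\begin{equation}\label{eq:phi}
\phi_\lambda(c)=c+\frac{(1-\alpha)F(c)+\lambda}{f(c)},
\end{equation}
with $\phi_\lambda(c)=\infty$ where $f(c)=0$.

\begin{prop}[Main result]\label{prop:main}
Suppose $f$ is nonincreasing, $D$ is log-concave on $[0,\vbar)$, and
\[
0\le k<\kbar:=\min\Bigl\{S(p_0),\ \frac{q_0}{2\mu(\qmax)}\Bigr\}.
\]
Then a progressive price cap is optimal, and every optimal policy induces the same output and profit for almost every type. The benchmark satisfies $0<\hat p<p_0$. There are $\lambda>0$ and cutoffs $0<\hat c<\cbar\le\cbar_{LF}$ such that, under this cap,
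\begin{itemize}
\item[(i)] types $c\le\hat c$ charge $\hat p$ and pay no tax;
\item[(ii)] types $c\in(\hat c,\cbar)$ charge more than $\hat p$, and their customers pay $\phi_\lambda(c)$;
\item[(iii)] types $c\ge\cbar$ post a prohibitively taxed price above $\hat p$ and do not produce.
\end{itemize}
\end{prop}

Since $\kbar>0$, this contains Proposition 2 of \citet{WZ}. They assume in addition that $f$ is log-concave, that $D$ is strictly log-concave, and that \eqref{LF} fails. Uniqueness refers to the outcome, because the tax on prices that no type chooses is not pinned down.

\paragraph{Economic Interpretation} Each unit produced by any type adds to the rent of type $0$, who must collect that rent from the market. The multiplier $\lambda$ is the shadow cost of this requirement. Consumers pay $\max\{\hat p,\phi_\lambda(c)\}$, and the firm operates as long as their surplus at that price exceeds $k$.\footnote{So if $\cbar<1$, the last active type generates consumer surplus equal to $k$. For $k>0$ this differs from the terminal condition in the appendix of \citet{WZ}, which leaves that type untaxed.} With $\hat q=D(\hat p)$, the numbers $\lambda$ and $\hat p$ solve
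\begin{align}
\int_0^1(\hat p-\phi_\lambda(c))^+f(c)\,dc&=-\lambda R'(\hat q),\label{eq:pool}\\
\Pi(0)+k&=R(\hat q).\label{eq:bind}
\end{align}
Equation \eqref{eq:pool} balances the gain from expanding the pooled types' output against the revenue that type $0$ loses. Equation \eqref{eq:bind} says that type $0$ is neither taxed nor subsidized.

\paragraph{Linear Demand} If $P(q)=1-q$, then $\kbar=1/8$, half of the largest possible revenue. With uniform costs and $k=0$, equations \eqref{eq:pool} and \eqref{eq:bind} become
\[
(\hat p-\lambda)^2=2(2-\alpha)\lambda(1-2\hat p),\qquad \hat p-\lambda+\tfrac12(1-\hat p)=(2-\alpha)\hat p.
\]
They give $(\hat p,\lambda)=(7/23,\,1/23)$ for $\alpha=0$ and $(2\sqrt3-3,\,2-\sqrt3)$ for $\alpha=1$. These match the allocations computed by Wei and Zou.

\section{Conclusion}

With a nonincreasing cost density, log-concave demand, and a fixed cost below $\kbar$, the ban on subsidies acts as a single budget constraint on the most efficient firm. The progressive price cap solves that one-constraint problem, and its progressivity is the reason the other constraints hold. I do not characterize optimal intervention for other densities or demand curves, or for larger fixed costs.

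\appendix

\section{Proof of Lemma \ref{lem:feas}}

Type $c$ earns $\Pi(x)+(x-c)q(x)$ by copying type $x$. Under any tax policy this is at most $\Pi(c)$. Hence $\Pi$ is convex with bounded subgradient $-q$, which together with $\Pi\ge0$ gives \eqref{IC}. An active firm's price is at most $P(q(c))$, which gives \eqref{NS}.

Conversely, \eqref{IC} implies
\begin{equation}\label{eq:dev}
\Pi(c)-\bigl[\Pi(x)+(x-c)q(x)\bigr]=\int_c^x[q(s)-q(x)]\,ds\ge0,
\end{equation}
so no type gains by copying another. Two types with positive profit and the same price both have positive margins, so \eqref{eq:dev} forces their outputs to agree. The proposed tax is therefore well defined, and it is nonnegative by \eqref{NS}. Types with $\Pi(c)>0$ optimally post $p(c)$, and the others optimally shut down. By \eqref{IC}, at most one type has $q(c)>0=\Pi(c)$.\qed

\section{Proof of Proposition \ref{prop:lf}}

Write $b=\cbar_{LF}$ and $\ell=q_{LF}$, so that $P(\ell(c))-c=\mu(\ell(c))$ on $[0,b]$. For Lipschitz $u$, integration by parts gives
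\begin{equation}\label{eq:L}
L(u):=\int_0^b\bigl[\mu(\ell)u'+(1-\alpha)u\bigr]f\,dc=\int_0^bGu'\,dc+(1-\alpha)F(b)u(b).
\end{equation}

\paragraph{Sufficiency} Let $(q,\Pi)$ be feasible and put $u=\Pi_{LF}-\Pi$. Then $u\ge0$ by \eqref{NS}, and $u'=q-\ell$ almost everywhere. By \eqref{eq:end}, both profits vanish on $[b,1]$, and hence both outputs vanish almost everywhere on that interval. For $c<b$ we have $S(P(\ell(c)))\ge k$, so $\ell(c)$ maximizes $U(x)-P(\ell(c))x$. Thus $U(q)-U(\ell)\le P(\ell)(q-\ell)$, and
\[
W(q,\Pi)-W(\ell,\Pi_{LF})\le L(u)=-G(0)u(0)-\int_0^bu\,dG\le0
\]
by \eqref{LF} and $G(0)\ge0$.

\paragraph{Necessity} Let $u=w^2$, where $w$ is smooth on $[0,b]$ and, if $\ell(b)=0$, vanishes near $b$. Give output $\ell+\epsilon u'$ and profit $\Pi_{LF}-\epsilon u$ to the types $c\le b$ for which this profit is positive, and exclude the rest. Let $K=\max|R''|$. Since $\ell$ falls at rate at least $1/K$, for small $\epsilon>0$ the new output is decreasing and lies in $[0,\qmax]$, so \eqref{IC} holds. Because $R'(\ell)=c$, the right side of \eqref{NS} for a served type falls by at most $K\epsilon^2(u')^2/2=2K\epsilon^2(w')^2u\le\epsilon u$. The new pair is therefore feasible.

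If $\Pi_{LF}(b)=0<\ell(b)$, the newly excluded types form an interval of length $\epsilon u(b)/\ell(b)+o(\epsilon)$, and each contributed $S(P(\ell(b)))+o(1)$ to welfare. In this case set $\kappa=f(b)S(P(\ell(b)))/\ell(b)$. Otherwise no interval of types is newly excluded, and we set $\kappa=0$. Welfare changes by $\epsilon[L(u)-\kappa u(b)]+o(\epsilon)$, so optimality of laissez-faire requires $L(u)\le\kappa u(b)$.

Fix $0<s<s'<b$. Let $w$ rise from $0$ to $1$ on a short interval at $s$, fall back to $0$ on a short interval at $s'$, and be constant elsewhere. As the intervals shrink, \eqref{eq:L} yields $G(s)\le G(s')$, which proves \eqref{LF}. If $\ell(b)=0$, then $k=0=\Pi_{LF}(b)$ and \eqref{eq:end} holds. If $\ell(b)>0$, let $w$ be zero except on a shrinking interval ending at $b$, where it rises to $1$. This yields $0<\mu(\ell(b))f(b)\le\kappa$. Hence $\Pi_{LF}(b)=0$ and $k=\ell(b)\mu(\ell(b))\le S(P(\ell(b)))$, which is \eqref{eq:end}.\qed

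\section{Proof of Proposition \ref{prop:main}}

We construct a candidate, show that its tax is increasing, show that it is optimal, and implement it. Log-concavity enters only through the next lemma.

\begin{lem}\label{lem:lc}
If $D$ is log-concave, then $S(P(q))<q\mu(q)$ for all $q>0$. In particular, $S(p_0)<R(q_0)$.
\end{lem}

\begin{proof}
Since $(\log D)'(P(q))=-1/\mu(q)$, the function $\mu$ is nondecreasing. It is continuous and $\mu(0)=0<\mu(q)$, so $S(P(q))=V(q)-R(q)=\int_0^q\mu(x)\,dx<q\mu(q)$. Finally, $R'(q_0)=0$ gives $\mu(q_0)=p_0$.
\end{proof}

\paragraph{Step 1: The candidate} Since $k<S(p_0)$, there is a unique $\pbar\in(p_0,\vbar]$ with $S(\pbar)=k$. Since $f$ is nonincreasing, $f(0)>0$, and $\phi_\lambda'\ge1$ on the interval where $\phi_\lambda$ is finite. Let $\lambda_0=p_0f(0)$. For $\lambda\in[0,\lambda_0]$ and $\hat p\in[0,p_0]$, put
\begin{gather*}
y(c)=\max\{\hat p,\phi_\lambda(c)\},\qquad \cbar=\sup\{c\in[0,1]:\phi_\lambda(c)<\pbar\},\\
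q^*(c)=D(y(c))\,\one_{c<\cbar},\qquad \Pi^*(c)=\int_c^1q^*(x)\,dx.
\end{gather*}
Here $\cbar>0$ because $\phi_\lambda(0)\le p_0$. Types below $\cbar$ have $y(c)<\pbar$, and types above it have $y(c)>\pbar$. The pair $(q^*,\Pi^*)$ satisfies \eqref{IC}. Moreover, $\phi_\lambda'\ge1$ gives the key bound: for $c<\cbar$,
\begin{equation}\label{eq:key}
\Pi^*(c)+k\ \le\ \int_c^{\cbar}D(\phi_\lambda(x))\,\phi_\lambda'(x)\,dx+S(\pbar)\ \le\ S(\phi_\lambda(c)).
\end{equation}

\begin{lem}\label{lem:cand}
There are $\lambda>0$ and $\hat p$ for which the candidate satisfies \eqref{eq:pool}, \eqref{eq:bind}, $\hat p<p_0$, and $\phi_\lambda(0)<\hat p<\phi_\lambda(1)$.
\end{lem}

\begin{proof}
The function
\[
\int_0^1(r-\phi_\lambda(c))^+f(c)\,dc+\lambda R'(D(r))
\]
is continuous in $(\lambda,r)\in[0,\lambda_0]\times[0,p_0]$. It is strictly increasing in $r$: both terms are nondecreasing, the second strictly if $\lambda>0$ and the first strictly if $\lambda=0$. It is nonpositive at $r=0$ and nonnegative at $r=p_0$. So \eqref{eq:pool} has a unique solution $\hat p$ in $[0,p_0]$, which depends continuously on $\lambda$. By dominated convergence, so does $\Pi^*(0)$.

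At $\lambda=0$ we have $\hat p=0$, so $\Pi^*(0)+k>0=R(\hat q)$. At $\lambda=\lambda_0$ we have $\phi_\lambda(0)=p_0$ and hence $\hat p=p_0$, so $\Pi^*(0)+k\le S(p_0)<R(\hat q)$ by \eqref{eq:key} and Lemma \ref{lem:lc}. Therefore \eqref{eq:bind} holds for some $\lambda\in(0,\lambda_0)$. Fix such a $\lambda$.

If $\hat p\le\phi_\lambda(0)$, then \eqref{eq:pool} gives $R'(\hat q)=0$, so $\hat p=p_0>\phi_\lambda(0)$, a contradiction. Thus $\hat p>\phi_\lambda(0)$, and now \eqref{eq:pool} gives $R'(\hat q)<0$. That is, $\hat q>q_0$ and $\hat p<p_0$.

Finally, suppose $\hat p\ge\phi_\lambda(1)$. Then all types $c<1$ produce $\hat q$, and \eqref{eq:bind} reads $\hat p=1+k/\hat q$. A nonincreasing density has $f(1)\le1$, so $\phi_\lambda(1)\ge1+\lambda$ and hence $\lambda\le k/q_0$. Also $\hat p-\phi_\lambda(c)\ge1-c$, and the mean cost is at most $1/2$. Thus \eqref{eq:pool} gives
\[
\tfrac12\le-\lambda R'(\hat q)\le-\lambda R'(\qmax)=\lambda\mu(\qmax)\le k\mu(\qmax)/q_0,
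\]
contradicting $k<\kbar$.
\end{proof}

Fix these values and write $\phi=\phi_\lambda$. As $\lambda>0$, the map $\phi$ is continuous into $(0,\infty]$. Hence there is a unique $\hat c\in(0,1)$ with $\phi(\hat c)=\hat p$, and $\hat c<\cbar$ because $\hat p<\pbar$.

\paragraph{Step 2: Progressivity and feasibility} Define $p(c)$ and $t(c)$ from the candidate by \eqref{eq:pt}. Both are continuous on $[0,\cbar)$. On $[0,\hat c]$, output is $\hat q$ and \eqref{eq:bind} gives $\Pi^*(c)+k=(\hat p-c)\hat q$, so $p=\hat p$ and $t=0$. On $(\hat c,\cbar)$, we have $P(q^*)=\phi$ and so $(q^*)'<0$. Differentiating \eqref{eq:pt} yields
\[
p'=\frac{-(q^*)'}{(q^*)^2}\,(\Pi^*+k),\qquad
t'=\frac{-(q^*)'}{(q^*)^2}\,\bigl[q^*\mu(q^*)-(\Pi^*+k)\bigr].
\]
By \eqref{eq:key} and Lemma \ref{lem:lc},
\[
0<\Pi^*+k\le S(P(q^*))<q^*\mu(q^*),
\]
so both derivatives are positive. In particular $t\ge0$, so every active type satisfies \eqref{NS}, as inactive types trivially do. The candidate is therefore feasible. It follows that $0<\Pi^*\le\Pi_{LF}$ on $[0,\cbar)$, and so $\cbar\le\cbar_{LF}$.

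\paragraph{Step 3: Optimality} Let $(q,\Pi)$ be any feasible pair. By \eqref{IC}, $\int_0^1\Pi f=\Pi(1)+\int_0^1Fq$. By \eqref{NS} for type $0$, the quantity $\lambda[N(q(0))-\Pi(1)-\int_0^1q]$ is nonnegative. Adding it to welfare, and dropping the term $-(1-\alpha)\Pi(1)\le0$, gives the first line of
\begin{align*}
W(q,\Pi)&\le\lambda N(q(0))+\int_0^1[U(q)-\phi q]f\,dc-\lambda\Pi(1)\\
&\le\lambda\bigl[N(q(0))-R'(\hat q)q(0)\bigr]+\int_0^1[U(q)-yq]f\,dc-\lambda\Pi(1).
\end{align*}
The second line uses $\phi=y-(\hat p-\phi)^+$, the inequality $q(c)\le q(0)$, and \eqref{eq:pool}. Where $f=0$, both integrands stand for $-[(1-\alpha)F+\lambda]q$, whose only maximizer is $q=0=q^*$.

For the candidate both lines are equalities, because \eqref{eq:bind} holds, $\Pi^*(1)=0$, and $q^*=q^*(0)$ wherever $\phi<\hat p$. The candidate also maximizes each term of the second line separately.
\begin{itemize}
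\item By concavity of $R$, the output $\hat q$ maximizes $N(x)-R'(\hat q)x$ over $x>0$. Its value $\Pi^*(0)-R'(\hat q)\hat q$ is positive, so it also beats $x=0$.
\item The function $U(x)-yx$ has the unique maximizer $D(y)$ if $y<\pbar$, since then $S(y)>k$, and the unique maximizer $0$ if $y>\pbar$. This is $q^*(c)$ for every $c\neq\cbar$.
\item The term $-\lambda\Pi(1)$ is maximized only by $\Pi(1)=0$.
\end{itemize}
Hence $W(q,\Pi)\le W(q^*,\Pi^*)$. Equality requires $q=q^*$ almost everywhere and $\Pi(1)=0$, and therefore $\Pi=\Pi^*$. By Lemma \ref{lem:feas}, this bound applies to every tax policy.

\paragraph{Step 4: Implementation} By Step 2, $p(\cdot)$ is an increasing bijection from $(\hat c,\cbar)$ onto some nonempty interval $(\hat p,p^\dagger)$. Define
\[
\tau^*(z)=\begin{cases}
0,& z\le\hat p,\\
t(p^{-1}(z)),& \hat p<z<p^\dagger,\\
\vbar+z,& z\ge p^\dagger.
\end{cases}
\]
On the middle interval this tax is positive, strictly increasing, at most $\vbar$, and not prohibitive. So $\tau^*$ is a progressive price cap.

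A price below $\hat p$ sells more than $\hat q>q_0$. It therefore brings less revenue than $\hat p$ at no lower cost, and no type chooses it. Each remaining price is either prohibitively taxed or equal to $p(x)$ for some $x<\cbar$. The integral in \eqref{eq:dev} is strictly positive when $x<\cbar$ and $q^*(x)\ne q^*(c)$, because $q^*$ is continuous on $[0,\cbar)$ and strictly decreasing on $[\hat c,\cbar)$. So each type $c<\cbar$, whose profit is positive, has $p(c)$ as its unique optimal price, and each type $c\ge\cbar$ strictly prefers to shut down by posting some $z\ge p^\dagger$. Thus $\tau^*$ induces $(q^*,\Pi^*)$, is optimal, and satisfies (i)--(iii).\qed

\begin{thebibliography}{99}

\bibitem[Amador and Bagwell(2013)]{AB13}
Amador, M., and K. Bagwell (2013): ``The Theory of Optimal Delegation with an Application to Tariff Caps,'' \emph{Econometrica}, 81, 1541--1599.

\bibitem[Amador and Bagwell(2022)]{AB22}
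Amador, M., and K. Bagwell (2022): ``Regulating a Monopolist with Uncertain Costs without Transfers,'' \emph{Theoretical Economics}, 17, 1719--1760.

\bibitem[Bagnoli and Bergstrom(2005)]{BB}
Bagnoli, M., and T. Bergstrom (2005): ``Log-Concave Probability and Its Applications,'' \emph{Economic Theory}, 26, 445--469.

\bibitem[Baron and Myerson(1982)]{BM}
Baron, D. P., and R. B. Myerson (1982): ``Regulating a Monopolist with Unknown Costs,'' \emph{Econometrica}, 50, 911--930.

\bibitem[Gautier and Mitra(2003)]{GM}
Gautier, A., and M. Mitra (2003): ``Financing Infrastructure under Budget Constraints,'' discussion paper, Indian Statistical Institute.

\bibitem[Immorlica, Wu, and Lucier(2024)]{IWL}
Immorlica, N., N. Wu, and B. Lucier (2024): ``Maximal Procurement under a Budget,'' arXiv:2404.15531.

\bibitem[Laffont and Robert(1996)]{LR}
Laffont, J.-J., and J. Robert (1996): ``Optimal Auction with Financially Constrained Buyers,'' \emph{Economics Letters}, 52, 181--186.

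\bibitem[Wei and Zou(2025)]{WZ}
Wei, J., and D. Zou (2025): ``Regulating a Monopolist without Subsidy,'' arXiv:2512.06525.

\bibitem[Weyl and Fabinger(2013)]{WF}
Weyl, E. G., and M. Fabinger (2013): ``Pass-Through as an Economic Tool: Principles of Incidence under Imperfect Competition,'' \emph{Journal of Political Economy}, 121, 528--583.

\end{thebibliography}

\end{document}
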